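# A SHORT PROOF THAT SHIELD-INDUCED PARTITIONING RECOVERS THE P-MAP CLASS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shield-Induced Partitioning (SIP) learns a Bayesian network by dividing its variables recursively and testing conditional independence inside the resulting parts. Its main guarantee is that, under the Markov and faithfulness assumptions, the output is the P-map class of the distribution. We give a short proof of this theorem. If a non-adjacent pair cannot be separated where it is tested, we fix one active trail between its nodes and find the partition that discards the last of that trail's non-colliders. A single rerouting then connects the two blocks of that partition, which is impossible. This argument uses only the definition of d-separation and treats all depths of the recursion at once. Its depth-one case gives the Independent Learning theorem for SIPs.

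## 1 INTRODUCTION

Constraint-based structure learning deletes the edge between two variables when some conditioning set makes them independent (Spirtes et al., 2000). Decomposition methods save work by looking for that set in a small part of the network. Such a method is exact only if the part searched contains a separating set for each non-adjacent pair assigned to it.

Xie et al. (2006) proved a guarantee of this kind for d-separation trees. Javidian & Valtorta (2018) simplified their proof while keeping four of its auxiliary lemmas. The closest result for recursive methods is Theorem 1 of Xie & Geng (2008): if $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf C$, then $X\in\mathbf A$ and $Y\in\mathbf A\cup\mathbf C$ can be d-separated within $\mathbf A\cup\mathbf B\cup\mathbf C$ exactly when they can be d-separated within $\mathbf A\cup\mathbf C$. Li et al. (2026) extend that result to maximal ancestral graphs.

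SIP (Anonymous, 2026) adds a fourth, residual part that belongs to neither subproblem. The main theorem of that paper, its Theorem 3.2, states that the recursive algorithm returns the P-map class. The argument there combines an Independent Learning theorem for one partition of the full node set, a proposition that discovery yields SIPs, and an induction on the decomposition tree. The induction asserts that the skeleton learned on each subdomain is correct. This can fail (Section 3), although the theorem is true.

We prove both theorems with one argument about one trail. Its ingredients are known. Conditioning on the ancestors of a pair within a domain, which confines active trails to ancestors of the pair, is used by Xie et al. (2006) and Xie & Geng (2008). Lemma 3.1 is a one-sided form of a standard step in the theory of inducing paths (Verma & Pearl, 1990; Richardson & Spirtes, 2002; see also Peña, 2016, supplement, Lemma 1). Joining a trail to a second one that leads to the opposite block appears in Anonymous (2026). Our contribution is to let a single trail select the level of the recursion at which the contradiction occurs, and to treat the residual part and the opposite block as one case.

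## 2 BACKGROUND

Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $\mathcal V$. We write $\mathrm{An}(\mathbf Z)$ for the set consisting of $\mathbf Z$ and all its ancestors. A *trail* is a sequence of one or more nodes in which consecutive nodes are adjacent. Nodes may repeat. An interior occurrence of a node is a *collider* if both neighbouring edges of the trail point into it, and a *non-collider* otherwise. Endpoints are neither.

**Definition 2.1 (active trail).** *A trail is* active *given $\mathbf Z$ if all its colliders lie in $\mathrm{An}(\mathbf Z)$ and none of its non-colliders lies in $\mathbf Z$.*

**Definition 2.2 (d-separation).** *For pairwise disjoint sets $\mathbf A,\mathbf B,\mathbf Z$, we write $\mathbf A\perp_{\mathcal G}\mathbf B\mid\mathbf Z$ if no trail from $\mathbf A$ to $\mathbf B$ is active given $\mathbf Z$.*

These are the usual notions (Koller & Friedman, 2009). A shortest active trail between two nodes has no repeated node, so allowing repetitions does not change d-separation. Appendix A includes the routine check.

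As in Anonymous (2026), the distribution $P$ is Markov and faithful to $\mathcal G$, that is, $\mathcal G$ is a P-map for $P$, and conditional independence tests are exact. Each test therefore decides a d-separation in $\mathcal G$. The P-map class is represented by the completed partially directed acyclic graph (CPDAG) of $\mathcal G$.

We use one external result, which says what the final orientation routine computes. Given the skeleton of a DAG with exactly its unshielded colliders oriented, exhaustive application of the standard orientation rules produces its CPDAG (Verma & Pearl, 1990; Meek, 1995). An unshielded collider is a triple $X\to W\leftarrow Y$ with $X,Y$ non-adjacent.

## 3 NODE PARTITIONING

A small example shows what has to be proved. Take the DAG with edges
$$1\to2,\qquad 1\to3,\qquad 2\to4,\qquad 3\to4,\qquad 4\to5.$$
The set $\{2,3\}$ d-separates $\{1\}$ from $\{4,5\}$, so the recursion may pass to the domain $\{2,3,4,5\}$. There the non-adjacent nodes $2$ and $3$ cannot be separated, because the trail $2\leftarrow1\to3$ stays active. The skeleton learned on a subdomain can thus contain false edges. This one is harmless, because the algorithm decides pairs inside the conditioning set in the parent domain. We therefore follow each pair only as far as the algorithm passes it down.

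### 3.1 A SHIELD AT EVERY DEPTH

We work with the two properties that the discovery procedure tests directly. Throughout, trails and ancestors are taken in the whole graph $\mathcal G$.

**Definition 3.1 (Split).** *A* split *of $\mathbf U\subseteq\mathcal V$ is a partition $(\mathbf A_1,\mathbf A_2,\mathbf C_0,\mathbf C_1)$ of $\mathbf U$, with empty parts allowed, such that*
$$\mathbf A_1\perp_{\mathcal G}\mathbf A_2\mid\mathbf C_0, \tag{1}$$
$$W\not\perp_{\mathcal G}\mathbf A_j\mid\mathbf C_0\quad\text{for all }W\in\mathbf C_1\text{ and }j\in\{1,2\}. \tag{2}$$
*The split* passes *a pair of distinct nodes to $\mathbf A_i\cup\mathbf C_0$ if both nodes lie in that set and at least one lies in $\mathbf A_i$.*

**Lemma 3.1 (Rerouting).** *Suppose a trail ending at $B$ has no non-collider in $\mathbf Z$ and has all its colliders in $\mathrm{An}(\mathbf T\cup\mathbf Z)$. If it is not active given $\mathbf Z$, then some trail from $\mathbf T$ to $B$ is.*

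*Proof.* Let $K$ be its last collider outside $\mathrm{An}(\mathbf Z)$. There is a directed path from $K$ to $\mathbf T$, and this path avoids $\mathbf Z$. Traverse it backwards to $K$, then follow the rest of the given trail to $B$. Up to and including $K$, the new trail has no collider and no node of $\mathbf Z$. After $K$, its non-colliders avoid $\mathbf Z$ by hypothesis, and its colliders lie in $\mathrm{An}(\mathbf Z)$ by the choice of $K$. □

**Theorem 3.1 (Independent Learning at every depth).** *Let $X,Y$ be distinct non-adjacent nodes, and let $\mathcal V=\mathbf U_0\supseteq\dots\supseteq\mathbf U_m$, with $m\ge0$. Suppose that for $1\le k\le m$ some split of $\mathbf U_{k-1}$ passes $\{X,Y\}$ to $\mathbf U_k$. Then $X\perp_{\mathcal G}Y\mid\mathbf Z$, where*
$$\mathbf Z=\big(\mathbf U_m\cap\mathrm{An}(\{X,Y\})\big)\setminus\{X,Y\}.$$

*Proof.* Suppose that a trail $\pi$ between $X$ and $Y$, without repeated nodes, is active given $\mathbf Z$. From any node of $\pi$, following the arrows along $\pi$ leads to an endpoint or a collider. Since the colliders lie in $\mathrm{An}(\mathbf Z)$, every node of $\pi$ lies in $\mathrm{An}(\{X,Y\})$.

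It follows that $\mathbf U_m$ contains no non-collider of $\pi$, since such a node would be in $\mathbf Z$. But $\mathbf U_0=\mathcal V$ does contain one. Otherwise, as consecutive nodes cannot both be colliders, $\pi$ would be $X\to K\leftarrow Y$ with $K\in\mathrm{An}(\{X,Y\})$, giving a directed cycle.

Hence there is a $k$ such that $\mathbf U_{k-1}$ contains a non-collider $W$ of $\pi$ and $\mathbf U_k$ contains none. Let $(\mathbf A_1,\mathbf A_2,\mathbf C_0,\mathbf C_1)$ be the split at this step. By symmetry, assume that $\mathbf U_k=\mathbf A_1\cup\mathbf C_0$ and $X\in\mathbf A_1$. Then $W\in\mathbf A_2\cup\mathbf C_1$, so some trail $\rho$ from $W$ to $\mathbf A_2$ is active given $\mathbf C_0$: either the one-node trail or a trail supplied by (2).

Follow $\pi$ from $X$ to $W$, and then follow $\rho$. This trail from $\mathbf A_1$ to $\mathbf A_2$ has no non-collider in $\mathbf C_0$, because $\pi$ and $\rho$ have none and $W\notin\mathbf C_0$. Each of its colliders is either a node of $\pi$, and so lies in $\mathrm{An}(\{X,Y\})\subseteq\mathrm{An}(\mathbf A_1\cup\mathbf C_0)$, or a collider of $\rho$, and so lies in $\mathrm{An}(\mathbf C_0)$. By Lemma 3.1 with $\mathbf T=\mathbf A_1$, this trail or another from $\mathbf A_1$ to $\mathbf A_2$ is active given $\mathbf C_0$. This contradicts (1). □

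Anonymous (2026) calls a partition $(\mathbf A_1,\mathbf A_2,\mathbf C_0,\mathbf C_1)$ a *SIP* if it satisfies (1) and $\mathbf A_1\not\perp_{\mathcal G}\mathbf A_2\mid\mathbf C_0\cup\{W\}$ for every $W\in\mathbf C_1$. The Independent Learning theorem of that paper, its Theorem 3.1, now follows.

**Corollary 3.1.** *Every SIP is a split. In particular, for a SIP of $\mathcal V$, any distinct non-adjacent $X\in\mathbf A_i$ and $Y\in\mathbf A_i\cup\mathbf C_0$ are d-separated by a subset of $(\mathbf A_i\cup\mathbf C_0)\setminus\{X,Y\}$.*

*Proof.* For $W\in\mathbf C_1$, take a trail between the two blocks that is active given $\mathbf C_0\cup\{W\}$. By (1), it is not active given $\mathbf C_0$. Lemma 3.1 with $\mathbf T=\{W\}$, applied to this trail and to its reverse, gives (2). Now take $m=1$ in Theorem 3.1. □

### 3.2 SIP DISCOVERY

We next recall how the partitions are found. A *seed* in $\mathbf U$ is an independence $X\perp Y\mid\mathbf Z$ with distinct $X,Y\in\mathbf U$ and a minimal $\mathbf Z\subseteq\mathbf U\setminus\{X,Y\}$.

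> **Algorithm 1: Discovery** (Anonymous, 2026, Algorithm 2)
>
> 1. Choose a seed in $\mathbf U$ and start from $(\mathbf A_1,\mathbf A_2,\mathbf C_0,\mathbf C_1)=(\{X\},\{Y\},\mathbf Z,\emptyset)$.
> 2. Place each remaining $W\in\mathbf U$ in turn, using the first rule that applies:
>    - in $\mathbf A_1$, if $W\perp B\mid\mathbf C_0$ for every $B$ currently in $\mathbf A_2$;
>    - in $\mathbf A_2$, if $W\perp A\mid\mathbf C_0$ for every $A$ currently in $\mathbf A_1$;
>    - in $\mathbf C_1$ otherwise.

**Proposition 3.1.** *Algorithm 1 returns a split of $\mathbf U$.*

This is a direct reading of the placement rules; see Appendix A.

### 3.3 THE RECURSIVE SIP ALGORITHM

To *prune* a pair $\{X,Y\}$ in $\mathbf U$ is to search the subsets of $\mathbf U\setminus\{X,Y\}$ for one that makes $X$ and $Y$ independent. If one is found, it is stored and the pair receives no edge. Otherwise the pair receives an edge. We write the top-down and bottom-up passes of SIP as one recursion, with size threshold $\tau$.

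> **Algorithm 2: Recursive SIP** (Anonymous, 2026, Algorithms 1 and 3)
>
> SKELETON($\mathbf U$):
>
> 1. If $\mathbf U$ has no seed, or if $\mathbf U\ne\mathcal V$ and $|\mathbf U|\le\tau$, prune its pairs in $\mathbf U$ and return the resulting graph.
> 2. Obtain $(\mathbf A_1,\mathbf A_2,\mathbf C_0,\mathbf C_1)$ from Algorithm 1, and return the following graph on $\mathbf U$.
>    - A *cross pair*, with one node in $\mathbf A_1$ and one in $\mathbf A_2$, receives no edge. Store $\mathbf C_0$ for it.
>    - A *local pair*, one passed to $\mathbf A_i\cup\mathbf C_0$, receives an edge exactly when it has one in SKELETON($\mathbf A_i\cup\mathbf C_0$).
>    - A *merge pair*, one that meets $\mathbf C_1$ or lies inside $\mathbf C_0$, is pruned in $\mathbf U$.
>
> Compute SKELETON($\mathcal V$). Orient each unshielded triple $X-W-Y$ as a collider if $W$ is outside the set stored for $\{X,Y\}$. Then apply the standard orientation rules.

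This description makes two points of the original pseudocode explicit. First, a domain without a seed is left undivided. Second, a reused child graph stands in for the local pruning call, so it supplies only the adjacencies of local pairs, and the returned orientations are computed at the root. The original proof divides the pairs into the same three types and likewise treats orientation after the full skeleton. The example above shows why a child's edges inside $\mathbf C_0$ cannot simply be kept.

**Theorem 3.2 (Anonymous, 2026, Theorem 3.2).** *For every threshold $\tau$, every choice of seeds and every order of expansion, Algorithm 2 returns the CPDAG of the P-map class of $P$. The same holds if discovery is replaced by any choice of SIPs with non-empty blocks $\mathbf A_1,\mathbf A_2$.*

The domains through which a pair is passed form a chain of the kind in Theorem 3.1, so every pair is decided correctly. Appendix A writes this out.

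## 4 DISCUSSION

Theorem 3.2 can also be derived from earlier work, in four steps:

1. Show that a pair separable within a domain is separated by its ancestors in that domain.
2. Show that no residual node is such an ancestor, which removes $\mathbf C_1$.
3. Prove Theorem 1 of Xie & Geng (2008), which removes the opposite block.
4. Induct on the tree, with separability within the current domain as the invariant.

Lemma 3.1 and Theorem 3.1 replace all four. We never have to convert a separating set in one domain into a separating set in the next. The chain starts at $\mathcal V$, where acyclicity alone supplies a non-collider, and only one split along the chain is examined. Condition (2) then handles a discarded node in the same way whether it lies in the opposite block or in the residual part. The proof needs no moral graphs, graphoid axioms or characterization of marginal models, and no distinction between $Y\in\mathbf A_i$ and $Y\in\mathbf C_0$.

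Like the original theorem, the result concerns exact independence tests. It makes no claim about finite-sample accuracy or running time.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## A SUPPORTING PROOFS

*Proof of Proposition 3.1.* Each cross pair is either the seed pair or was found independent given $\mathbf C_0$ when its later node was placed. Since d-separation of sets is defined pair by pair, (1) holds. A node enters $\mathbf C_1$ only if it is dependent, given $\mathbf C_0$, on a node of each block. The blocks only grow, so (2) holds. □

*Proof of Theorem 3.2.* Both blocks are non-empty, so the domains shrink and the recursion terminates. Every partition used is a split, by Proposition 3.1 or Corollary 3.1.

Fix a pair $\{X,Y\}$ and follow it from $\mathbf U_0=\mathcal V$ for as long as it is passed down, ending at $\mathbf U_m$. The output retains the decision made there. If it is a cross pair in $\mathbf U_m$, then $\mathbf C_0$ d-separates it, so it is non-adjacent and correctly receives no edge. Otherwise it is pruned in $\mathbf U_m$. An adjacent pair then receives an edge, since a one-edge trail is always active. A non-adjacent pair receives none, by Theorem 3.1. Thus the skeleton is that of $\mathcal G$, and a d-separating set is stored for every non-adjacent pair.

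Let $X-W-Y$ be unshielded, with stored set $\mathbf Z$. This trail is not active given $\mathbf Z$. Hence $W\in\mathbf Z$ if $W$ is a non-collider, and $W\notin\mathbf Z$ if it is a collider. The algorithm therefore orients exactly the unshielded colliders of $\mathcal G$, and the orientation rules return its CPDAG. □

*Repeated nodes (Section 2).* Suppose $W$ occurs twice on a trail that is active given $\mathbf Z$. Delete the portion between the two occurrences and identify them. Only the identified occurrence needs checking, and only if it is interior. If it is a non-collider, then so was one of the old occurrences, and $W\notin\mathbf Z$. If it is a collider, follow the old trail from the first occurrence for as long as its edges point forward. By acyclicity this stops before the second occurrence, at a collider of the old trail, so $W\in\mathrm{An}(\mathbf Z)$. In both cases the shorter trail is active. □
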